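# A Short Proof of the Optimal Global Rates of Convergence in Partly Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $E(Y\mid Z,X)=\beta Z+\phi(X)$ with $X\in\mathbb R^d$, suppose that $\phi$ and $E(Z\mid X=\cdot)$ have bounded $k$th derivatives. Truong (1997) obtained the $L_2$ rate $n^{-k/(2k+d)}$ and the $L_\infty$ rate $(\log n/n)^{k/(2k+d)}$ for a local polynomial estimate of $\phi$. We give a short, self-contained proof of both that does not use root-$n$ consistency of the slope. We assume bounded conditional variances, an identifiable slope, a continuous kernel with compact support, and a nondegenerate design with bounded density and compact support. The $L_\infty$ rate also requires a Hölder kernel and error moments of some order above $2+d/k$. Some of these assumptions are tacit in the original, and examples show that they cannot be omitted. The restriction $2k>d$ is removed.

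**Keywords.** Partly linear model; local polynomial smoothing; uniform convergence; optimal rate of convergence.

## 1 Introduction

The partly linear model relates a real response $Y$ to a real covariate $Z$ and a covariate $X\in\mathbb R^d$ by
$$E(Y\mid Z,X)=\beta Z+\phi(X). \tag{1.1}$$
Both the slope $\beta$ and the smooth function $\phi$ are unknown.

Root-$n$ estimation of $\beta$ was studied by Robinson [9] and Speckman [10] with kernels, by Chen [2] with piecewise polynomials, and by Hamilton and Truong [3] with local linear fits. See Härdle, Liang and Gao [5] for a survey, and Wang, Brown and Cai [14] for an approach by differencing. Truong [12] showed that the local polynomial estimate of $\phi$ attains the $L_2$ and $L_\infty$ rates that Stone [11] had proved optimal in dimension $d$.

Truong's proof imports the root-$n$ theorem of [3], bounds on the smoothing weights from [3, 11], and a tail bound from [11]. It then compares the weights at neighboring points, which requires perturbing a random inverse matrix. This comparison can be avoided by using uniform rates for kernel averages, such as those of Masry [7] and Hansen [4], which rest on truncation, covering and a Bernstein-type inequality. That is the shortest earlier route known to us, and it still needs a separate theorem on the slope.

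The purpose of this paper is to prove both rates from first principles, using two simplifications.

First, the slope is needed only at the nonparametric rate. At that rate, one application of the Cauchy–Schwarz inequality bounds its error by the error of ordinary smoothing, which must be bounded in any case. The root-$n$ theorem disappears, together with its cross terms and the restriction $2k>d$.

Second, a single lemma based on $e^y\le 1+y+y^2$ for $|y|\le1$ handles the design matrix and both noise terms. It needs no recentering of truncated variables and no imported concentration inequality.

Several ingredients are borrowed. Bounding the slope first at the nonparametric rate is familiar for penalized estimates, where it follows from joint minimization and entropy bounds; see Mammen and van de Geer [6] and Müller and van de Geer [8]. The weight and bias calculations are standard ([11]; Tsybakov [13, Section 1.6]), as is the use of a grid. Keeping the inverse matrix outside the supremum follows [7]. The quadratic bound on the exponential is classical, and our use of it is close to that of Catoni [1].

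Section 2 defines the estimates. Section 3 states the results and compares their hypotheses with those printed in [12]. Section 4 contains the proofs, followed by examples showing that the printed hypotheses have to be supplemented.

## 2 Method

Let $(X_i,Z_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Z,Y)$, and put
$$\theta(x)=E(Z\mid X=x),\qquad \eta=Z-\theta(X),\qquad \varepsilon=Y-\beta Z-\phi(X).$$
Bold letters denote sample vectors, such as $\mathbf Z=(Z_1,\dots,Z_n)^T$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

Fix an integer $k\ge1$, a kernel $K$ and a bandwidth $h=h_n$. For any function $g$ on $\mathbb R^d$, write $g_h(u)=h^{-d}g(u/h)$. Let $p(u)$ be the column vector of monomials of degree less than $k$, starting with $1$, and let $a=p(0)=(1,0,\dots,0)^T$. With $U_i=(X_i-x)/h$, define
$$A_n(x)=\sum_i p(U_i)p(U_i)^TK_h(X_i-x),\qquad S_i(x)=a^TA_n(x)^{-1}p(U_i)K_h(X_i-x). \tag{2.1}$$
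Thus $S(x)=(S_1(x),\dots,S_n(x))^T$ is the vector of local polynomial weights.

Form the residuals $\tilde Z_j=Z_j-S(X_j)^T\mathbf Z$ and $\tilde Y_j=Y_j-S(X_j)^T\mathbf Y$. The estimates of [12] are
$$\hat\beta=\frac{\tilde{\mathbf Z}^T\tilde{\mathbf Y}}{\|\tilde{\mathbf Z}\|^2},\qquad \hat\phi(x)=S(x)^T(\mathbf Y-\hat\beta\,\mathbf Z).$$
The proofs will show that they are well defined with probability tending to one.

## 3 Results

The first four conditions are those of [12], or weaker. One controls the bias.

**Condition 1.** The partial derivatives of order $k$ of $\phi$ and $\theta$ exist and are bounded on $\mathbb R^d$.

Three more control the variance.

**Condition 2.** $X$ has a bounded density $f$ that vanishes outside a compact set $C_f$.

**Condition 3.** $E(\varepsilon^2\mid Z,X)$ and $E(\eta^2\mid X)$ are bounded.

**Condition 4.** $K$ is continuous and has compact support.

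The next condition keeps the two least squares problems from degenerating. Alternative (b) is included so that signed kernels are covered.

**Condition 5.** $E\eta^2>0$. Moreover, for some $c>0$, one of the following holds for all $x\in C_f$ and all large $n$:

(a) $K\ge0$ and $\int K(u)f(x+hu)\,du\ge c$;

(b) the nonrandom matrix $M_n(x)=\int p(u)p(u)^TK(u)f(x+hu)\,du$ is invertible, with $\|M_n(x)^{-1}\|\le1/c$.

**Theorem 1.** *Under Conditions 1–5, if $h\asymp n^{-1/(2k+d)}$, then*
$$\int|\hat\phi(x)-\phi(x)|^2f(x)\,dx=O_p\big(n^{-2k/(2k+d)}\big).$$

The uniform rate asks more of the kernel and the errors.

**Condition 6.** $K$ is Hölder continuous of some positive order, and $E|\varepsilon|^q+E|\eta|^q<\infty$ for some $q>2+d/k$.

**Theorem 2.** *Under Conditions 1–6, if $h\asymp(\log n/n)^{1/(2k+d)}$, then*
$$\sup_{x\in C_f}|\hat\phi(x)-\phi(x)|=O_p\big((\log n/n)^{k/(2k+d)}\big).$$

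**Remarks**

1. Condition 5(a) holds in the usual setting: $K\ge0$, $K(0)>0$, and $f$ is bounded away from zero on a cube or any other convex $C_f$. Indeed, for a small fixed $r>0$, every $u\in r(C_f-x)$ satisfies $K(u)\ge K(0)/2$ and $x+hu\in C_f$. The volume of this set does not depend on $x$.

2. Four points are absent from the printed hypotheses of [12], although its proof uses each of them.

   - Lemma 3 of [12] needs $E\eta^2>0$.
   - Lemma 1 of [12] asserts that $nA_n(x)^{-1}$ is uniformly bounded with probability tending to one. By (4.2) below, this is true exactly when 5(b) holds.
   - The display after (4.11) in [12] uses a Lipschitz bound on $K$.
   - The exponential moment condition in [12] lacks absolute values, but (4.9) there uses both tails.

   Subsection 4.3 shows that none of the four can be left out. Once they are understood, Theorems 1 and 2 contain the two theorems of [12].

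3. We do not need $2k>d$, continuity of $f$, moment conditions on $K$, or exponential moments. When $2k>d$, fourth moments suffice in Condition 6.

## 4 Proofs

Conditions 1–5 are in force, $n$ is large, and $C$ denotes constants independent of $n$ and $x$. Put
$$\delta=\Big(\frac{\log n}{nh^d}\Big)^{1/2},\qquad \rho=h^k+(nh^d)^{-1/2}.$$
Both tend to zero for either choice of bandwidth. Given independent copies $(X_i,V_i)$ of a pair $(X,V)$, write
$$D(g,V)=\sup_{x\in C_f}\Big|\frac1n\sum_i g_h(X_i-x)V_i-E\{g_h(X-x)V\}\Big|.$$

**Lemma 1.** *Let $g$ be continuous with compact support.*

*(i) If $g$ is Hölder continuous, $E(V^2\mid X)$ is bounded and $\delta\max_i|V_i|=o_p(1)$, then $D(g,V)=O_p(\delta)$.*

*(ii) In any case, $D(g,1)=o_p(1)$.*

**Proof.** (i) Set $\xi_i=g((X_i-x)/h)V_i$ and $G(x)=\sum_i(\xi_i-E\xi_i)$. Since $f$ is bounded, $E\xi_i^2\le Ch^d$. The event $\Omega=\{\delta\sup|g|\max_i|V_i|\le1\}$ does not depend on $x$, and $P(\Omega)\to1$.

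The polynomial $1+y+y^2$ is positive everywhere and is at least $e^y$ on $[-1,1]$. Hence $1_\Omega\prod_ie^{\pm\delta\xi_i}\le\prod_i(1\pm\delta\xi_i+\delta^2\xi_i^2)$, and independence gives
$$E\big(1_\Omega e^{\pm\delta G(x)}\big)\le e^{\mp n\delta E\xi_1}\big(1\pm\delta E\xi_1+\delta^2E\xi_1^2\big)^n\le e^{n\delta^2E\xi_1^2}\le n^C.$$
As $nh^d\delta^2=\log n$, Markov's inequality yields
$$P\big(\Omega\cap\{|G(x)|>t\,nh^d\delta\}\big)\le2n^{C-t},\qquad t>0. \tag{4.1}$$

Let $\alpha$ be the Hölder exponent of $g$. Cover $C_f$ by $O(n^{1+d/\alpha})$ balls of radius $hn^{-1/\alpha}$, which is possible because $h^{-d}\le n$. For a large fixed $t$, (4.1) shows that $|G|\le t\,nh^d\delta$ at all the centers, with probability tending to one. Within each ball, $G$ varies by at most $Cn^{-1}\sum_i(|V_i|+E|V|)=O_p(1)$. Since $nh^d\delta\to\infty$, we get $D(g,V)=\sup_{C_f}|G|/(nh^d)=O_p(\delta)$.

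(ii) Given $\gamma>0$, choose compactly supported Lipschitz functions $g_1\le g\le g_2$ with $\int(g_2-g_1)\le\gamma$. Then $D(g,1)\le D(g_1,1)+D(g_2,1)+\gamma\sup f$. Apply (i) and let $\gamma\downarrow0$. $\square$

This gives the usual bounds on the weights.

**Lemma 2.** *There are events $\Psi_n$, determined by $X_1,\dots,X_n$, with $P(\Psi_n)\to1$, on which for all $x\in C_f$ the matrix $A_n(x)$ is invertible and*
$$\|nA_n(x)^{-1}\|\le C,\qquad \sum_i|S_i(x)|\le C,\qquad \sum_iS_i(x)^2\le\frac C{nh^d}.$$

**Proof.** We first check that 5(a) implies 5(b). Fix a unit vector $v$. The polynomial $v^Tp$ vanishes only on a null set, and $K$ is integrable. So for small $t>0$, the set $\{|v^Tp|\le t\}$ contributes at most $c/2$ to $\int K(u)f(x+hu)\,du$, whatever $x$ and $n$ are. Consequently $v^TM_n(x)v\ge t^2c/2$. The function $v\mapsto\inf_{x,n}v^TM_n(x)v$ is therefore positive on the unit sphere. It is continuous because the $M_n(x)$ are uniformly bounded, so its minimum is positive. This proves 5(b), with a new constant.

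Now apply Lemma 1(ii) to the entries of $pp^TK$ and to $|K|$. It gives
$$\sup_{x\in C_f}\|n^{-1}A_n(x)-M_n(x)\|=o_p(1), \tag{4.2}$$
and $\sup_{x\in C_f}n^{-1}\sum_i|K_h(X_i-x)|\le C$ with probability tending to one. The first bound of the lemma follows from (4.2) and 5(b). By (2.1), it implies
$$|S_i(x)|\le Cn^{-1}|K_h(X_i-x)|\le C/(nh^d),$$
which gives the other two. $\square$

Let $(m,e)$ stand for either $(\phi,\varepsilon)$ or $(\theta,\eta)$. The error of ordinary smoothing is
$$R_m(x)=\sum_iS_i(x)\{m(X_i)+e_i\}-m(x).$$
Write $\mathbf R_m=(R_m(X_1),\dots,R_m(X_n))^T$.

By (2.1), $\sum_iS_i(x)p(U_i)^T=a^T$. Hence $\sum_iS_i(x)Q(X_i)=Q(x)$ for every polynomial $Q$ of degree less than $k$. Take for $Q$ the Taylor polynomial of $m$ at $x$. Then $|m(X_i)-Q(X_i)|\le Ch^k$ whenever $S_i(x)\ne0$, so on $\Psi_n$,
$$|R_m(x)|\le Ch^k+|S(x)^T\mathbf e|,\qquad x\in C_f. \tag{4.3}$$

Given $X_1,\dots,X_n$, the $e_i$ are independent and centered, with bounded variances. Thus on $\Psi_n$ we have $E\{R_m(x)^2\mid X_1,\dots,X_n\}\le C\rho^2$ at every $x\in C_f$, including the design points. Integrating, summing and using Markov's inequality, we obtain
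$$\int R_m^2f=O_p(\rho^2),\qquad \|\mathbf R_m\|=O_p(\sqrt n\,\rho). \tag{4.4}$$

The next lemma takes the place of the root-$n$ theorem.

**Lemma 3.** $\hat\beta-\beta=O_p(\rho)$.

**Proof.** By the definitions,
$$\tilde{\mathbf Z}=\boldsymbol\eta-\mathbf R_\theta,\qquad \tilde{\mathbf Y}-\beta\tilde{\mathbf Z}=\boldsymbol\varepsilon-\mathbf R_\phi.$$
The first identity, (4.4) and the law of large numbers show that $\|\tilde{\mathbf Z}\|/\sqrt n\to(E\eta^2)^{1/2}>0$ in probability. The unit vector $w=\tilde{\mathbf Z}/\|\tilde{\mathbf Z}\|$ depends only on the $(X_i,Z_i)$. Given these, $w^T\boldsymbol\varepsilon$ has mean zero and variance at most $C$, so it is $O_p(1)$. By the second identity, Cauchy–Schwarz and (4.4),
$$|\hat\beta-\beta|=\frac{|w^T(\boldsymbol\varepsilon-\mathbf R_\phi)|}{\|\tilde{\mathbf Z}\|}\le\frac{|w^T\boldsymbol\varepsilon|+\|\mathbf R_\phi\|}{\|\tilde{\mathbf Z}\|}=O_p(n^{-1/2}+\rho)=O_p(\rho).\qquad\square$$

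### 4.1 Proof of Theorem 1

The definition of $\hat\phi$ gives
$$\hat\phi-\phi=R_\phi-(\hat\beta-\beta)(\theta+R_\theta). \tag{4.5}$$
Since $\theta$ is bounded on $C_f$, (4.4) and Lemma 3 show that the $L_2(f)$ norm of the right side is $O_p(\rho)$. Here $\rho\asymp n^{-k/(2k+d)}$. $\square$

### 4.2 Proof of Theorem 2

Now $\rho\asymp\delta\asymp h^k\asymp(\log n/n)^{k/(2k+d)}$. Since $q>2+d/k$, for each $t>0$ we have
$$P\big(\delta\max_i|e_i|>t\big)\le n\delta^qt^{-q}E|e|^q\to0.$$
Lemma 1(i) therefore applies with $V=e$ and with $g$ any entry of $pK$. As $E(e\mid X)=0$, (2.1) and Lemma 2 give, on $\Psi_n$,
$$\sup_{x\in C_f}|S(x)^T\mathbf e|\le C\sum_gD(g,e)=O_p(\delta),$$
where the sum runs over those entries. By (4.3), both $R_\phi$ and $R_\theta$ are $O_p(\delta)$ uniformly on $C_f$. The theorem follows from (4.5) and Lemma 3. $\square$

### 4.3 Examples for Remark 2

These examples play no part in the proofs above. Each satisfies the printed hypotheses of [12].

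**Identifiability.** Let $d=k=1$, let $X$ be uniform on $[0,1]$, and let $Z\equiv1$ and $Y\equiv0$. Then $(\beta,\phi)=(0,0)$ and $(\beta,\phi)=(1,-1)$ describe the same data. No estimate of $\phi$ is consistent for both.

**The design.** Let $d=k=2$ and let $X$ be uniform on the closure of $\{0<x_1\le1,\ 0\le x_2\le e^{-1/x_1}\}$. The probability that some $X_i$ lies within $Ch$ of the origin is $O(ne^{-1/(Ch)})$, which tends to zero. So, with probability tending to one, $A_n(x)=0$ and $\hat\phi(x)$ is undefined for all $x\in C_f$ with $\|x\|\le h$.

For the last two examples, take $d=k=1$ and $h=(\log n/n)^{1/3}$. Let $X,Z,Y$ be independent, with $X$ uniform on $[0,1]$, $Z$ a fair random sign, $EY=0$ and $EY^2<\infty$. Then $\beta=0$ and $\phi=\theta=0$. Let $K$ be an even continuous probability density supported in $[-1,1]$, so that Conditions 1–5 hold. Define
$$T_n(g)=\frac1{nh^2}\sup_{0\le x\le1}\Big|\sum_ig\Big(\frac{X_i-x}h\Big)Y_i\Big|,\qquad \Lambda(u)=(1-|u|)_+.$$
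We have $|S(x)^T\mathbf Z|\le1$, $\hat\beta=O_p(h)$ by Lemma 3, and $\sup_xA_n(x)/n=O_p(1)$ by (4.2). The conclusion of Theorem 2 would therefore force $T_n(K)=O_p(1)$.

**One-sided exponential moments do not suffice.** Take $K=\Lambda$, and let $Y$ be bounded above with $P(Y<-t)=t^{-5/2}$ for large $t$. If $Y_J$ is the smallest response, then $|Y_J|/(nh^2)\to\infty$ in probability, because $nh^2=o(n^{2/5})$. Put $x=X_J$ and condition on $\mathbf Y$ and $X_J$. The sum over $i\ne J$ in $T_n(\Lambda)$ then has mean $O_p(h\sqrt n)$ and variance $O_p(nh)$, so it is $o_p(nh^2)$. Hence $T_n(\Lambda)\to\infty$ in probability.

**Continuity of the kernel does not suffice.** Let $Y$ be a fair random sign, and suppose that $T_n(K)=O_p(1)$ for every $K$ as above. Let $B$ be the Banach space of even continuous functions vanishing outside $[-1,1]$, with the supremum norm. Taking positive and negative parts shows that $T_n(g)=O_p(1)$ for all $g\in B$.

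Each $T_n$ is a continuous seminorm on $B$. The sets
$$\{g:\ P(T_n(g)>j)\le1/4\text{ for all }n\ge2\},\qquad j=1,2,\dots,$$
cover $B$ and are closed by Fatou's lemma. By Baire's theorem, one of them contains a ball. Subtracting its center and rescaling, we find $L<\infty$ such that
$$P(T_n(g)>L)\le1/2\qquad\text{for all }n\ge2\text{ and all }g\in B\text{ with }\sup|g|\le1. \tag{4.6}$$

Fix $n$, and put $g_\omega(u)=\Lambda(u)\cos(\omega u^2)$ and $W_i=(X_i-1/2)/h$. At $x=1/2+hs/\omega$,
$$g_\omega\Big(\frac{X_i-x}h\Big)=\Lambda(W_i)\cos(\omega W_i^2-2sW_i)+o(1)\qquad(\omega\to\infty),$$
uniformly for bounded $s$. Almost surely the $W_i$ are linearly independent over the rationals. Kronecker's theorem then says that the curve $s\mapsto(2sW_i)_{i\le n}$ is dense in $(\mathbb R/2\pi\mathbb Z)^n$. By compactness, a bounded piece of the curve comes within any prescribed distance of every point of this torus. We can thus bring all the cosines as close as we wish to the signs $Y_i$, with $s$ bounded independently of $\omega$. It follows that
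$$\liminf_{\omega\to\infty}T_n(g_\omega)\ge\frac1{nh^2}\sum_i\Lambda(W_i)\qquad\text{almost surely.}$$
By (4.6) and Fatou's lemma, the right side exceeds $L$ with probability at most $1/2$. But it equals $(1+o_p(1))/h$ as $n\to\infty$, a contradiction. So the uniform rate fails for some continuous kernel.
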